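# The Number of Strict Equilibria in Interdependent Security Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An airline that screens its own baggage remains exposed to bags handed over by airlines that do not. Kunreuther and Heal [11] modeled situations of this kind as *interdependent security (IDS)* games, in which a player gains more from protection as more of the others protect themselves. Such a population can settle into many different patterns of investment, and it is natural to ask how many.

Kearns and Ortiz [9] studied *uniform transfer* games, in which each player endangers all the others equally. They showed that an $n$-player game of this type has $O(n^2)$ connected sets of Nash equilibria (NE), and gave an efficient algorithm that lists them. They also proved that extending a partial assignment to a pure NE is NP-complete in a larger class.

We determine, up to a constant factor, the maximum number of *strict* NE of an arbitrary IDS game. We also locate where a polynomial bound on that number fails, in terms of a *transfer rank* (defined below) that is at most one for uniform transfer games.

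- Games of transfer rank at most two have $O(n^2)$ strict NE. At rank three there can be $\Omega(2^n/n^{9/2})$, and at rank four $\Omega(2^n/n^4)$.

- Every IDS game, whatever its rank, has $O(2^n/n^4)$ strict NE. **The maximum is therefore $\Theta(2^n/n^4)$.**

The upper bound is our main result. Its proof shows that a game with nearly the maximum number of equilibria conceals a set of lattice points in convex position, in some bounded dimension $r\ge3$. This limits the fraction of joint actions that are strict NE to $O(n^{-r/2-r/(r-2)})$, which is largest at $r=4$.

The best earlier upper bound we know that covers all IDS games is $O(2^n/n)$. It comes from the connection that Gadouleau, Richard and Riis [5] drew between Boolean networks and codes for the asymmetric channel. If best responses may be arbitrary monotone functions, their work also gives $\Omega(2^n/n^{3/2})$ fixed points, so monotonicity alone cannot explain the exponent 4. For symmetric linear interactions of either sign, Spink [13] proved Holzman's conjecture that the maximum is $\binom{n}{\lfloor n/2\rfloor}$; see also Hastings [8] for an approach by anti-concentration. Our result gives the order of the maximum when the interactions are nonnegative. Within the IDS literature, Chan and Ortiz [3] carried the uniform transfer analysis over to a model in which investment also reduces transferred risk.

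## 2 Definitions

We use the model of [9]. Player $i$ either invests ($a_i=1$) at cost $C_i>0$ or does not ($a_i=0$). A bad event costs her $L_i>0$, and $R_i=C_i/L_i$. Her direct risk is $p_i>0$, and the risk transferred to her by a non-investing player $j$ is $q_{ji}\ge0$, with $p_i+\sum_{j\ne i}q_{ji}<1$. Her expected cost is

$$M_i(\vec a)=a_iC_i+(1-a_i)p_iL_i+\bigl(1-(1-a_i)p_i\bigr)(1-\Pi_i)L_i,\qquad \Pi_i=\prod_{j\ne i}\bigl(1-(1-a_j)q_{ji}\bigr).$$

A pure NE is *strict* if every unilateral deviation raises the deviator's cost. A strict NE is isolated among all NE. For cost ratios outside a set of measure zero, every pure NE is strict.

Investing saves player $i$ exactly $L_i(p_i\Pi_i-R_i)$. To take logarithms, put

$$s_i=2a_i-1,\qquad w_{ij}=-\ln(1-q_{ji}),\qquad w_{ii}=0,\qquad \theta_i=\sum_jw_{ij}+2\ln(R_i/p_i).$$

Then $s\in\{-1,1\}^n$ is a strict NE if and only if

$$s_i\,h_i(s)>0\ \text{ for all } i,\qquad\text{where } h_i(s)=\sum_jw_{ij}s_j-\theta_i. \tag{1}$$

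Conversely, every system (1) with a nonnegative matrix $W=(w_{ij})$ of zero diagonal comes from an IDS game, up to a positive scaling. Take $\beta<1$ close to 1 and set

$$p_i=\tfrac12,\qquad q_{ji}=1-\beta^{2w_{ij}},\qquad R_i=\tfrac12\,\beta^{\sum_jw_{ij}-\theta_i}.$$

If the $w_{ij}$ and $\theta_i$ are polynomially bounded integers, these parameters can be taken to be rationals of polynomial length.

The *transfer rank* of a game is the least $k$ for which there are vectors $u_i,v_j\in\mathbb R^k$ with $w_{ij}=\langle u_i,v_j\rangle$ for all $i\ne j$. In a uniform transfer game $q_{ji}$ depends only on $j$, so the transfer rank is at most one.

## 3 Games of Low Transfer Rank

The definition of transfer rank leaves the numbers $\langle u_i,v_i\rangle$ unconstrained, and their signs are decisive. With $z(s)=\sum_js_jv_j$ we have

$$h_i(s)=\langle u_i,z(s)\rangle-\theta_i-\langle u_i,v_i\rangle s_i. \tag{2}$$

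If $\langle u_i,v_i\rangle\ge0$, the aggregate $z(s)$ dictates player $i$'s action at a strict NE. If $\langle u_i,v_i\rangle<0$, one value of the aggregate can support both of her actions. The plane has room for very few players of the second kind.

**Theorem 1** *An $n$-player IDS game of transfer rank at most two has at most $8n^2+8n+16$ strict NE.*

**Proof.** Take $u_i,v_j\in\mathbb R^2$. If $\langle u_i,v_i\rangle<0$, then $v_i$ is not a nonnegative combination of the other $v_j$, since $\langle u_i,v_j\rangle\ge0$ for those. There are at most four such players. Indeed, five would give five distinct directions, some three consecutive ones would subtend an angle of at most $4\pi/5$, and the middle vector would be a nonnegative combination of its neighbors.

For every other player, (1) and (2) give $s_i(\langle u_i,z(s)\rangle-\theta_i)>0$. Their actions are thus determined by the region containing $z(s)$ in an arrangement of at most $n$ lines. There are at most $1+n(n+1)/2$ regions, and at most $2^4$ choices for the remaining actions. ∎

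From rank three on, all players can be of the second kind. The construction uses the classical fact that matrices of squared distances have low rank.

**Theorem 2** *For all large $n$, there are $n$-player IDS games of transfer rank at most three with $\Omega(2^n/n^{9/2})$ strict NE, and of transfer rank at most four with $\Omega(2^n/n^4)$ strict NE. In these games $q_{ij}=q_{ji}$, and no player has a dominant strategy.*

**Proof.** Let $d\in\{1,2\}$ and $m=\lceil n^{1/d}\rceil$. Choose distinct points $t_1,\dots,t_n\in\{1,\dots,m\}^d$, and define vectors in $\mathbb Z^{d+2}$ by

$$u_i=(2|t_i|^2-1,\,-4t_i,\,2),\qquad v_j=(1,\,t_j,\,|t_j|^2).$$

For $i\neq j$ set $w_{ij}=\langle u_i,v_j\rangle=2|t_i-t_j|^2-1\ge1$. Note that $\langle u_i,v_i\rangle=-1$.

For uniformly random $s$, the coordinates of $z(s)$ have mean zero. Their standard deviations are at most $\sqrt n$ for the first, $m\sqrt n$ for the next $d$, and $dm^2\sqrt n$ for the last. By Chebyshev's inequality, with probability at least $5/9$ none exceeds three times its bound in absolute value. The resulting box contains $O((m\sqrt n)^{d+2})$ integer points, which is $O(n^{9/2})$ for $d=1$ and $O(n^4)$ for $d=2$.

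Let $z^*$ be the most likely value in the box, and set $\theta_i=\langle u_i,z^*\rangle$. Whenever $z(s)=z^*$, Equation (2) gives $h_i(s)=s_i$ for all $i$, so $s$ is a strict NE. This proves both counts.

Finally, $|\theta_i|=O(m^2\sqrt n)$ while $\sum_jw_{ij}=\Omega(m^2n)$. So all investing and none investing are both strict NE, and no strategy is dominant. ∎

In particular, the polynomial-time listing of equilibria in [9] cannot be extended to transfer rank three, regardless of complexity assumptions.

## 4 An Upper Bound for General IDS Games

We now show that no game improves on Theorem 2 by more than a constant factor. Sections 4.1 and 4.2 bound the concentration of a random sum $\sum_js_jv_j$ when the $v_j$ are arranged roughly as in that construction. Section 4.3 finds such an arrangement inside every game with many equilibria.

We use two published results. In both, the $s_j$ are independent uniform signs. The first is a form of an inequality of Halász [7].

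**Theorem 3** *(Tao and Vu [14, Theorem 1.4]) Let $v_1,\dots,v_N\in\mathbb R^d$. Suppose that every hyperplane through the origin is at distance at least 1 from $v_j$ for at least $m$ indices $j$. Then $\sum_js_jv_j$ lies in any given unit ball with probability $O_d(m^{-d/2})$.*

**Theorem 4** *(Nguyen and Vu [12, Theorems 2.1 and 2.4]) Fix $C>0$ and $\eta\in(0,1)$. Let $b_1,\dots,b_N$ lie in a torsion-free abelian group, and suppose $\sum_js_jb_j$ takes some value with probability $\rho\ge N^{-C}$. Then for all but $\eta N$ indices $j$, the element $b_j$ lies in a progression*

$$Q=\{x_1g_1+\dots+x_rg_r:\ x_l\in\mathbb Z,\ |x_l|\le D_l\}$$

*with $r=O_{C,\eta}(1)$ and $|Q|=\prod_l(2D_l+1)=O_{C,\eta}(\rho^{-1}N^{-r/2})$.*

We may take the $D_l$ to be positive integers, since dropping a trivial generator only weakens the bound on $|Q|$.

### 4.1 Points in Convex Position

A finite set is in *convex position* if each of its points is a vertex of its convex hull. The first lemma is Andrews' bound for lattice polytopes [1], with the lattice replaced by a condition on simplex volumes (compare Konyagin and Sevast'yanov [10]). We include a proof of the form we need. The device of displacing points along their normals comes from Dudley [4] and Bronshtein and Ivanov [2].

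**Lemma 5** *(Simplex Lemma) Let $d\geq1$, and let the finite set $Y\subset[-1,1]^d$ be in convex position and affinely span $\mathbb R^d$. If every nondegenerate $d$-simplex with vertices in $Y$ has volume at least $\omega>0$, then $|Y|=O_d(\omega^{-(d-1)/(d+1)})$.*

**Proof.** We use induction on $d$. For $d=1$ we have $|Y|=2$, so let $d\ge2$.

Choose an outer unit normal $\nu(y)$ to $\operatorname{conv}Y$ at each $y\in Y$, and put $\hat y=y+\nu(y)$. For $y,y'\in Y$,

$$0\le\langle\nu(y),y-y'\rangle\le\langle\nu(y)-\nu(y'),y-y'\rangle, \tag{3}$$

and therefore $|\hat y-\hat y'|^2\ge|y-y'|^2+|\nu(y)-\nu(y')|^2$.

Subdivide $[-4,4)^d$ dyadically. The points $\hat y$ lie on the boundary of the unit neighborhood of $\operatorname{conv}Y$, which is a convex body. They therefore occupy $O(\epsilon^{-(d-1)})$ of the cubes of side $\epsilon$.

For a cube $Z$ of side $\epsilon$, let $Y_Z=\{y:\hat y\in Z\}$. Any two points of $Y_Z$ differ by $O(\epsilon)$, as do their normals. By (3), $Y_Z$ lies in a rectangular box with $d-1$ sides of length $\Theta(\epsilon)$ and one of length $\Theta(\epsilon^2)$.

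Call $Z$ *full* if $Y_Z$ affinely spans $\mathbb R^d$. The initial cube is full. Comparing volumes, every full cube has side $\epsilon=\Omega(\epsilon_0)$, where $\epsilon_0=\omega^{1/(d+1)}$. Hence $Y$ is covered by the sets $Y_{Z'}$, where $Z'$ is a non-full child of a full cube $Z$.

Fix such a pair, with $Z$ of side $\epsilon$, and map the box containing $Y_Z$ affinely onto $[-1,1]^d$. Nondegenerate $d$-simplices of $Y_Z$ now have volume at least some $\omega'=\Theta((\epsilon_0/\epsilon)^{d+1})=O(1)$.

Let $e\le d-1$ be the affine dimension of $Y_{Z'}$, and suppose $e\ge1$. Any nondegenerate $e$-simplex of $Y_{Z'}$ extends to a nondegenerate $d$-simplex of $Y_Z$, with each new vertex at height $O(1)$. Its $e$-volume is thus $\Omega(\omega')$. By induction, after a constant rescaling,

$$|Y_{Z'}|=O\bigl(\omega'^{-(e-1)/(e+1)}\bigr)=O\bigl(\omega'^{-(d-2)/d}\bigr)=O\bigl((\epsilon/\epsilon_0)^{d-1-2/d}\bigr).$$

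The last bound also holds when $|Y_{Z'}|\le1$. Summing over dyadic $\epsilon=\Omega(\epsilon_0)$ gives

$$|Y|=O\Bigl(\epsilon_0^{-(d-1)}\sum_\epsilon(\epsilon_0/\epsilon)^{2/d}\Bigr)=O\bigl(\epsilon_0^{-(d-1)}\bigr).\qquad∎$$

Our points will be separated from one another by hyperplanes passing close to the origin. This saves one dimension.

**Lemma 6** *(Cone Lemma) Let $r\geq1$, and let $\Lambda\subset\mathbb R^r$ be a full-rank lattice of determinant $1/V$, generated by vectors of length at most 1. Let $y_1,\dots,y_N\in\Lambda$ have length at most 1. Suppose there are linear functionals $f_i$ with $f_i(y_i)\le-1$, and $f_i(y_j)\ge-1/3$ for $j\ne i$. Then $V\ge1$ and $N=O_r(\log(2V)+V^{1-2/r})$.*

**Proof.** Any linearly independent vectors of $\Lambda$ can be completed to $r$ independent ones using generators of length at most 1. The parallelepiped they span therefore has volume at least $1/V$ in its own dimension. In particular $V\ge1$, and $|y_i|\ge1/V$ since $y_i\ne0$.

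Classify the $y_i$ by the position and sign of a coordinate of largest absolute value, and by the integer $l\ge0$ with $2^{-l-1}<\|y_i\|_\infty\le2^{-l}$. There are $O(\log(2V))$ values of $l$, and at most $2r$ classes for each.

Fix a class. Its normalized points $y_i'=y_i/\|y_i\|_\infty$ lie on one facet of $[-1,1]^r$. For $j\neq i$ in the class,

$$f_i(y_i')\le-2^l<-\tfrac13\,2^{l+1}\le f_i(y_j').$$

So these points are distinct and in convex position. Let $d\le r$ be the dimension of their linear span; their affine hull then has dimension $d-1$. If $d\le2$, the class has at most two points.

Suppose $d\ge3$. The vertices of a nondegenerate $(d-1)$-simplex among the $y_i'$ are linearly independent, and span a parallelepiped of volume at least $2^{ld}/V$. Their affine hull is within distance $\sqrt r$ of the origin, so the simplex has volume $\Omega(2^{ld}/V)$. Lemma 5, in dimension $d-1$, bounds the size of the class by

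$$O\bigl((2^{-ld}V)^{(d-2)/d}\bigr)=O\bigl(2^{-l}V^{1-2/r}\bigr).$$

Summing over the classes completes the proof. ∎

### 4.2 Concentration of Random Sums

The next lemma is the source of the exponent 4. Grebennikov and Kwan [6] also apply Andrews' bound to a Littlewood–Offord problem. There the target set is in convex position, whereas here the condition is on the steps of the sum.

Theorem 4 concerns exact values, and we need a bound for a cube. Discretizing the cube loses a factor $N^{k/2}$. We recover that factor by forcing the grid directions into the progression and then coarsening them.

**Lemma 7** *(Small Ball Lemma) Let $v_1,\dots,v_N\in\mathbb R^k$ and $u_1,\dots,u_N\in[-1,1]^k$ satisfy*

$$\langle u_i,v_i\rangle\le-\tfrac14,\qquad\langle u_i,v_j\rangle\ge-\tfrac1{32}\quad(j\ne i).$$

*Then for every $x\in\mathbb R^k$, the probability $\rho$ that $\|\sum_js_jv_j-x\|_\infty\le1$ is $O_k(N^{-4})$.*

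**Proof.** Implied constants may depend on $k$. We may assume that $N$ is large and that $\rho\ge N^{-4}$. Put $m=\lceil\sqrt N\rceil$.

*Step 1: discretizing.* Round each coordinate of each $mv_j$ to an adjacent integer, independently and without bias, to obtain $b_j\in\mathbb Z^k$. Extend the list $b_1,\dots,b_N$ by $N$ copies of each standard basis vector $e_1,\dots,e_k$. Let $X$ be the sum of the extended list with random signs, the first $N$ signs being $s_1,\dots,s_N$.

For fixed $s_1,\dots,s_N$, the expectation of $|X-m\sum_js_jv_j|^2$ over the rounding and the new signs is at most $2kN$. By Markov's inequality and averaging, we can fix a rounding for which $X$ lies within $O(\sqrt N)$ of $mx$ with probability at least $\rho/2$. Hence $X$ takes some value with probability $\Omega(\rho N^{-k/2})$.

*Step 2: lifting.* Apply Theorem 4 to the extended list with $\eta=1/(2k+2)$, so that at most $N/2$ entries are missed. We obtain a progression $Q$ of rank $r=O(1)$ with

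$$|Q|=O\bigl(\rho^{-1}N^{(k-r)/2}\bigr).$$

It contains every $e_t$, and it contains $b_j$ for at least $N/2$ indices $j$. We discard the other indices.

Let $\Lambda_0\subset\mathbb R^r$ be the rectangular lattice with spacing $1/(\sqrt r\,D_l)$ along the $l$th axis, so that $1/\det\Lambda_0=O(|Q|)$. Let $\phi:\mathbb R^r\to\mathbb R^k$ be the linear map sending the $l$th generator of $\Lambda_0$ to $g_l$. Each element of $Q$ is the image of a point of $\Lambda_0$ of length at most 1. Choose such preimages $\hat b_j$ and $\hat e_t$, and define $f_i(y)=\langle u_i,\phi(y)\rangle/m$. Then

$$|f_i(\hat b_j)-\langle u_i,v_j\rangle|\le k/m\le\tfrac1{64},\qquad|f_i(\hat e_t)|\le1/m. \tag{4}$$

*Step 3: coarsening.* The $\hat e_t$ are linearly independent, because their images are. Let $E$ be their span and let $c=1/(64k^2)$. Consider the map $\xi\mapsto cm\sum_t\xi_t\hat e_t$ from $\mathbb R^k$ to $E$. By the singular value decomposition, it sends some orthonormal basis to an orthogonal basis $\alpha_1,\dots,\alpha_k$ of $E$. These vectors satisfy

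$$|f_i(\alpha_t)|\le\frac1{64k},\qquad|\alpha_t|\le m,\qquad\prod_{t=1}^k|\alpha_t|\ge(cm)^k\det(\Lambda_0\cap E). \tag{5}$$

The first two bounds follow from (4) and $|\hat e_t|\le1$. The third holds because the $\hat e_t$ generate a full-rank sublattice of $\Lambda_0\cap E$.

Order the $\alpha_t$ so that $|\alpha_t|\le1$ exactly when $t\le k'$, where $0\le k'\le k$. Let $\pi$ be the orthogonal projection onto $E^\perp$. Since $E$ is spanned by lattice vectors, $\pi\Lambda_0$ is a lattice in $E^\perp$ of determinant $\det\Lambda_0/\det(\Lambda_0\cap E)$. Define

$$\Lambda=\pi\Lambda_0\oplus\mathbb Z\alpha_1\oplus\dots\oplus\mathbb Z\alpha_{k'}.$$

This lattice has rank $r'=r-k+k'$ and is generated by vectors of length at most 1. By (5), $\det\Lambda\ge c^km^{k'}\det\Lambda_0$. Thus $V=1/\det\Lambda$ satisfies

$$V=O\bigl(\rho^{-1}N^{-r'/2}\bigr). \tag{6}$$

Write $\hat b_j=\pi\hat b_j+\sum_t\mu_{jt}\alpha_t$, and obtain $y_j$ by rounding each $\mu_{jt}$ toward zero to an integer. By orthogonality $|y_j|\le1$. For $t>k'$ we have $|\mu_{jt}|\le1/|\alpha_t|<1$, so those coefficients round to zero and $y_j\in\Lambda$. By (4) and (5),

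$$f_i(y_i)\le-\tfrac7{32},\qquad f_i(y_j)\ge-\tfrac2{32}\quad(j\ne i).$$

*Step 4: counting.* Since $y_i\neq0$, we have $r'\ge1$. Lemma 6, applied in the span of $\Lambda$ with the functionals $\frac{32}7f_i$, gives $N=O(\log(2V)+V^{1-2/r'})$. As $1\le V=O(N^4)$ and $N$ is large, this forces $r'\ge3$ and $V=\Omega(N^{r'/(r'-2)})$. By (6),

$$\rho=O\bigl(N^{-r'/2-r'/(r'-2)}\bigr),\qquad\text{and}\qquad\frac{r'}2+\frac{r'}{r'-2}=4+\frac{(r'-4)^2}{2(r'-2)}\ge4.\qquad∎$$

### 4.3 Games with Many Equilibria

Throughout this section, fix an IDS game whose set $F$ of strict NE has density $\rho=|F|/2^n\ge n^{-4}$, with $n$ larger than an absolute constant. Write $\mathbf P$ for the uniform distribution on $\{-1,1\}^n$, and $\mathbf P_F$ for the uniform distribution on $F$. Every event $\mathcal E$ satisfies

$$\mathbf P(\mathcal E)\ge\rho\,\mathbf P_F(\mathcal E). \tag{7}$$

We use the parameters

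$$K=40,\qquad k=K-1,\qquad\gamma=\frac1{4K},\qquad\ell=\lceil\ln^2n\rceil,\qquad\tau=\ell^{-2}.$$

We first put the players on a common scale. Let $\lambda_i$ be the least number with $\mathbf P_F(|h_i|\le\lambda_i)\ge1-\gamma$. Strictness gives $\lambda_i>0$. Dividing $\theta_i$ and the $i$th row of $W$ by $\lambda_i$ does not affect (1), so we may assume

$$\mathbf P_F(|h_i|>1)\le\gamma\le\mathbf P_F(|h_i|\ge1)\qquad\text{for all }i. \tag{8}$$

Three lemmas lead to the hypotheses of Lemma 7. The first shows that a constant fraction of the rows of $W$ are close to bounded combinations of $k$ fixed rows.

**Lemma 8** *(Low Rank Lemma) There are a set $B$ of $k$ players, a set $I$ of at least $(n-k)/K$ other players, and vectors $u_i\in[-1,1]^B$ for $i\in I$, with the following property. Put*

$$v_j=(w_{bj})_{b\in B},\qquad\Delta_{ij}=w_{ij}-\langle u_i,v_j\rangle\qquad(i\in I,\ 1\le j\le n).$$

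*Then each $i\in I$ has $|\Delta_{ij}|>\tau$ for at most $n^{1/4}$ indices $j$.*

**Proof.** Take any set $A$ of $K$ players, and let $c_j=(w_{ij})_{i\in A}\in\mathbb R^K$. By (7) and (8), the sum $\sum_js_jc_j$ lies in the cube of side 2 centered at $(\theta_i)_{i\in A}$ with $\mathbf P$-probability at least $\frac34n^{-4}$.

Suppose every unit vector $e$ had $|\langle e,c_j\rangle|\ge\tau/\sqrt K$ for at least $n^{1/4}$ indices $j$. Cover the cube by $O(\tau^{-K})$ balls of radius $\tau/\sqrt K$. Theorem 3, rescaled, bounds the probability by $O(\tau^{-K}n^{-5})=o(n^{-4})$, a contradiction.

So some unit vector $e$ has fewer such indices. Divide it by a coordinate $e_i$ of largest absolute value, noting that $|e_i|\ge1/\sqrt K$. We find that, outside at most $n^{1/4}$ columns, row $i$ is within $\tau$ of a combination of the rows in $A\setminus\{i\}$ with coefficients in $[-1,1]$.

Each of the $\binom nK$ sets $A$ thus yields a different pair $(A\setminus\{i\},i)$. Some set $B$ occurs as the first entry in at least $\binom nK/\binom nk=(n-k)/K$ of these pairs. ∎

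Call an entry $(i,j)$ *large* if $i\in I$ and $|\Delta_{ij}|>\tau$. There are at most $n^{5/4}$ large entries. Let $T$ be the set of columns containing at most $\sqrt n$ of them, so that $T$ omits at most $n^{3/4}$ columns.

We will repeatedly use a consequence of Turán's theorem: a directed graph on $N$ vertices with out-degrees at most $D$ has an independent set of size at least $N/(2D+1)$. Arcs always join distinct vertices.

Since $w_{ii}=0$, we have $\langle u_i,v_i\rangle=-\Delta_{ii}$. The second lemma is a robust form of the argument for Theorem 1. It shows that the negative diagonal used in Theorem 2 is unavoidable.

**Lemma 9** *(Diagonal Lemma) Fewer than $n^{3/4}$ players $i\in I$ have $\Delta_{ii}<1/4$.*

**Proof.** Suppose not. Each row has at most $n^{1/4}$ large entries, so Turán's theorem gives a set $J$ of $\ell$ such players with $|\Delta_{ij}|\le\tau$ for all distinct $i,j\in J$.

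Let $F'$ consist of those $s\in F$ with $|h_i(s)|\ge1$ for at least $\gamma\ell/2$ players $i\in J$. By (8), the expected number of such players under $\mathbf P_F$ is at least $\gamma\ell$. Hence $\mathbf P_F(F')\ge\gamma/2$, and $\mathbf P(F')\ge\gamma\rho/2$.

Fix the actions outside $J$. For $i\in J$, define an affine function on $\mathbb R^k$ by

$$g_i(z)=\langle u_i,z\rangle+\sum_{j\notin J}w_{ij}s_j-\theta_i.$$

At $z=\sum_{j\in J}s_jv_j$ we have $h_i(s)=g_i(z)+\sum_{j\in J}\Delta_{ij}s_j$. For $s\in F$ it follows that

$$s_ig_i(z)\ge|h_i(s)|-\Delta_{ii}-\ell\tau>|h_i(s)|-\tfrac12.$$

This has two consequences. If $|g_i(z)|>1/2$, then $s_i$ is the sign of $g_i(z)$. And if $|h_i(s)|\ge1$, then $|g_i(z)|>1/2$.

Let the *pattern* of $z$ record which of the $2\ell$ inequalities $\pm g_i(z)>1/2$ hold. An arrangement of at most $2\ell$ hyperplanes in $\mathbb R^k$ has $O(\ell^k)$ faces, so there are $O(\ell^k)$ patterns. For members of $F'$, the pattern specifies at least $\gamma\ell/2$ players of $J$ together with their actions. Averaging over the actions outside $J$, we get

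$$\mathbf P(F')=O\bigl(\ell^k2^{-\gamma\ell/2}\bigr)=o(n^{-4}),$$

a contradiction. ∎

Lemma 8 allows $n^{1/4}$ exceptions in each row, and avoiding all of them would cost a power of $n$. The third lemma shows that in most rows only a constant number matter.

**Lemma 10** *(Exception Lemma) There is an absolute constant $H$ such that fewer than $n^{3/4}$ players $i\in I$ have $|\Delta_{ij}|\ge1/32$ for $H$ or more columns $j\in T$.*

**Proof.** Consider a random signed sum of $H$ reals, each of absolute value at least $1/32$. By Theorem 3 with $d=1$, we can choose $H$ so that any such sum lies in any given interval of length $2(k+2)$ with probability at most $1/16$.

Suppose the claim fails. For each offending player $i$, choose a set $E_i\subset T$ of $H$ columns with $|\Delta_{ij}|\ge1/32$. Draw an arc from $i$ to $i'$ if $(i',j)$ is large for some $j\in E_i$. By the definition of $T$, out-degrees are at most $H\sqrt n$, so there is an independent set $J$ of size $\ell$. For distinct $i,i'\in J$, we have $|\Delta_{ij}|\le\tau<1/32$ for all $j\in E_{i'}$. In particular, the sets $E_i$ for $i\in J$ are disjoint.

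By the definition of $\Delta_{ij}$, there are numbers $\kappa_i$, independent of $s$, with

$$\sum_j\Delta_{ij}s_j-\kappa_i=h_i(s)-\sum_{b\in B}u_{ib}h_b(s).$$

By (8) and Markov's inequality, with $\mathbf P_F$-probability at least $1-k\gamma-2\gamma\ge1/2$, we have both $|h_b|\le1$ for all $b\in B$ and $|h_i|\le1$ for at least half of the players $i\in J$. By (7), the following event therefore has $\mathbf P$-probability at least $\rho/2$:

$$\Bigl|\sum_j\Delta_{ij}s_j-\kappa_i\Bigr|\le k+1\quad\text{for at least half of the players }i\in J. \tag{9}$$

Now fix the actions outside $\bigcup_{i\in J}E_i$. The sets $E_{i'}$ with $i'\ne i$ contribute at most $\ell H\tau\le1$ in absolute value to the $i$th sum. The $i$th inequality in (9) thus requires $\sum_{j\in E_i}\Delta_{ij}s_j$ to lie in a fixed interval of length $2(k+2)$.

Under $\mathbf P$ these $\ell$ requirements are independent, and each holds with probability at most $1/16$. So (9) has probability at most $2^\ell16^{-\ell/2}=2^{-\ell}=o(n^{-4})$, a contradiction. ∎

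We can now prove the main result.

**Theorem 11** *Every $n$-player IDS game has $O(2^n/n^4)$ strict NE, with an absolute implied constant. Consequently, the maximum number of strict NE of an $n$-player IDS game is $\Theta(2^n/n^4)$.*

**Proof.** We may assume that $n$ is large and $\rho\ge n^{-4}$, so that Lemmas 8–10 apply. Remove from $I\cap T$ the exceptional players of Lemmas 9 and 10. At least $(n-k)/K-3n^{3/4}=\Omega(n)$ players remain.

Among them, draw an arc from $i$ to $j$ if $|\Delta_{ij}|\ge1/32$. Out-degrees are less than $H$, so there is an independent set $S$ of size $\Omega(n)$. For distinct $i,j\in S$,

$$\langle u_i,v_i\rangle=-\Delta_{ii}\le-\tfrac14,\qquad\langle u_i,v_j\rangle=w_{ij}-\Delta_{ij}\ge-\tfrac1{32}.$$

The last inequality is the only place in the upper bound where we use $w_{ij}\ge0$.

By (7) and (8), the event $\|\sum_js_jv_j-(\theta_b)_{b\in B}\|_\infty\le1$ has $\mathbf P$-probability at least $3\rho/4$. Conditioned on any actions outside $S$, Lemma 7 bounds its probability by $O(|S|^{-4})=O(n^{-4})$. Hence $\rho=O(n^{-4})$. Theorem 2 supplies the matching lower bound. ∎

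Theorem 11 bounds all pure NE when the cost ratios are generic. It cannot do so when ties are allowed. To see this, take two pairs of players, each of whom copies her partner. Give each remaining player threshold zero and weight 1 on one member of each pair. When the pairs disagree, the other $n-4$ players are all indifferent, and there are at least $2^{n-4}$ pure NE. We make no claim about the number of mixed NE.

## 5 Application: Majority Games and Ferromagnets

For symmetric $W$, the solutions of (1) are the strict local minima, under single sign changes, of the ferromagnetic Ising energy

$$-\sum_{i<j}w_{ij}s_is_j+\sum_i\theta_is_i.$$

When $\theta=0$, they are also the two-colorings of a weighted graph in which every vertex has more weight to its own color than to the other. This special case already attains the maximum order.

**Corollary 12** *Over all undirected $n$-vertex graphs with nonnegative edge weights, the maximum number of such colorings is $\Theta(2^n/n^4)$. The same holds for the maximum number of strict local minima of an $n$-spin ferromagnet, with or without external fields.*

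**Proof.** The upper bound is Theorem 11. For the lower bound, start from the rank-four construction of Theorem 2 on $n-4$ players. Add two pairs of vertices, each joined by a sufficiently heavy edge, and color one pair $+1$ and the other $-1$.

Replace each threshold $\theta_i$ by an edge of weight $|\theta_i|$ from $i$ to a vertex of the negative pair if $\theta_i>0$, and of the positive pair otherwise. This leaves every $h_i$ unchanged, and each new vertex strictly prefers its partner's color. Every strict NE of the original game therefore gives a coloring of the required kind. ∎

Compared with Spink's bound [13] for couplings of arbitrary sign, requiring nonnegative couplings lowers the maximum by a factor of order exactly $n^{7/2}$.
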